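\documentclass[10pt,oneside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Path Guessing Game on Arbitrary Finite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pendergrass's Path Guessing Game, a Guesser bets on each successive step of a Chooser's route through a directed graph. The game of unbounded duration has been analyzed for positional strategies on terminating graphs and on strongly connected aperiodic graphs. We solve it on every finite directed graph, with no restriction on the strategies. A convergence test decides which nonincreasing lower bounds the Guesser can secure, up to a constant factor, on her expected fortune discounted at the critical rate. When this quantity is averaged over time, the game has a uniform value. We compute that value and the asymptotics of the finite-duration values, and we determine exactly when each player has an optimal strategy. The previously known strategies give the right growth rate, but need not guarantee the value. On a strongly connected graph they do so if and only if the Perron vector has the same mean on all cycles. We apply the results to two infinite-duration Lying Oracle Games.
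\end{abstract}

\section{Introduction}

This paper is about a game in which one player, the Chooser, walks through a directed graph, while the other, the Guesser, stakes part of her fortune on each of his moves. We find the value of the infinite-duration game on every finite graph, construct strategies that approach it, and decide when it is attained.

The game was introduced by Pendergrass \cite{P} as an extension of the Lying Oracle Game of Koether and Osoinach \cite{KO}; see also \cite{KPO}. He attaches a nonnegative \emph{propagation matrix} to the graph, uses its spectral radius $r$ to discount the Guesser's fortune $F_t$, and builds \emph{limiting strategies} from a positive eigenvector. His main results \cite[Theorems 5 and 9]{P} assert that these strategies are optimal on terminating graphs and on strongly connected aperiodic graphs. Both arguments consider only positional strategies, and the second is given as a sketch.

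We remove the assumptions on the graph and on the strategies, and we measure performance more finely than by the growth rate. Call a strongly connected component \emph{basic} if its block of the propagation matrix has spectral radius $r$. Let $h$ be the largest number of basic components that a path can meet, and $d$ the largest number that it can leave. The graphs treated in \cite{P} all have $h=1$ and $d=0$. For every finite graph we prove the following.
\begin{itemize}
\item The Chooser can keep $r^tE[F_t]$ bounded. Given a positive nonincreasing sequence $g$, the Guesser can keep $r^tE[F_t]$ above a positive multiple of $g(t)$ if and only if $d=0$ or $\sum t^{d-1}g(t)<\infty$ (Theorem \ref{t:growth}).
\item The game with payoff $T^{-1}\sum_{t<T}r^tE[F_t]$ has a value asymptotic to $\kappa T^{2^{1-h}-1}$, with an explicit constant $\kappa>0$ (Theorem \ref{t:asym}).
\item The players can approach the limit of these values without knowing $T$. That is, the infinite-duration game has a uniform value, equal to $\kappa$ if $h=1$ and to $0$ otherwise (Theorem \ref{t:uniform}).
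\item When $h=1$, the means of an eigenvector around the cycles of the graph decide which players have optimal strategies. When $h\ge2$, the Chooser has none (Theorem \ref{t:opt}).
\end{itemize}
These results also show in what sense the conclusions of \cite{P} hold. The limiting strategies are optimal to within a constant factor against all opponents, but in general they do not form a saddle point for the discounted fortune. For instance, if the Oracle may lie once in any $n$ consecutive statements, his limiting strategy concedes asymptotically $\frac12\ln n$ times the value. The last section treats this example and others.

Several earlier ideas enter the proofs. The correspondence between bets and probability measures, and the resulting link between growth of capital and entropy, are classical \cite{Ville,Kelly,Lutz}, so the exponential rate $1/r$ is the expected one. We use flows and resistance on trees as in Lyons \cite{Lyons}; for the minimax description of capacity see Fuglede \cite{Fuglede}. The recursion behind Theorem \ref{t:asym} turns out to be that of a critical branching process, whose asymptotic behavior is known from Ogura \cite{Ogura} and Foster and Ney \cite{FN}. Rothblum \cite{Rothblum} studied criteria finer than the growth rate for one-player multiplicative problems. The long-run results for entropy games \cite{AGGG} and risk-sensitive stochastic games \cite{BR} concern the exponential rate. The notion of uniform value is that of Mertens and Neyman \cite{MN}. Their theorem on finite stochastic games does not cover our game, in which the fortune is an unbounded state variable. The need for memory that we find resembles that in the Big Match \cite{BF}.

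\subsection{Description of the Game}

The rules are those of \cite{P}. Let $\G$ be a directed graph, loops allowed, in which every node $i$ has finite out-degree $n_i$. A node $j$ with $n_j=0$ is \emph{terminal} and carries a value $v_j>0$. Play starts at a non-terminal node $X_0=o$ with fortune $F_0=1$. We discard all nodes that cannot be reached from $o$.

At a non-terminal node $i$, the Guesser announces a fraction $w\in[0,1]$ of her fortune as her wager, and secretly guesses a successor of $i$. The Chooser then moves to a successor. If the guess was wrong, the fortune is multiplied by $1-w$. If it was right, the fortune is multiplied by $1+(n_i-1)w$ when $n_i\ge2$, and by $1+w$ when $n_i=1$. On arrival at a terminal node $j$ the fortune is also multiplied by $v_j$, and it never changes again. We attach a loop to each terminal node, so that the position $X_t$ and fortune $F_t$ are defined for all $t\ge0$.

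A \emph{strategy} is any measurable rule that uses the earlier positions, wagers and guesses, together with a private random seed. The two seeds are independent. The Chooser may also use the current wager.

Define the propagation matrix $M=(m_{ij})$ by $m_{ij}=0$ unless $i\to j$ is an edge, and on edges by
\[
m_{ij}=\begin{cases}
1/\max(n_i,2)&\text{if $j$ is non-terminal},\\
1/\bigl(v_j\max(n_i,2)\bigr)&\text{if $j$ is terminal and } i\ne j,\\
1&\text{if $j$ is terminal and } i=j.
\end{cases}
\]
This is the matrix of \cite{P}, with the terminal values absorbed by a diagonal similarity.

Paths may repeat nodes, and start at $o$ unless we say otherwise. A finite path $\pi$ has $|\pi|$ edges, $\pi j$ is its extension by the node $j$, and $m(\pi)$ is the product of the $m_{ij}$ along it. An infinite path is written $\omega=(\omega_0,\omega_1,\dots)$, and $\omega^t=(\omega_0,\dots,\omega_t)$. Likewise $X^t=(X_0,\dots,X_t)$. Inequalities between vectors, and scalar functions of vectors, are understood entrywise.

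\section{Fans and Flows}

We first reduce both players' strategies to objects of a single kind. A \emph{flow} is a probability measure $P$ on the infinite paths. We write $P(\pi)$ for the probability of beginning with $\pi$, and $P(j|\pi)=P(\pi j)/P(\pi)$, choosing this probability vector arbitrarily when $P(\pi)=0$. Equivalently, a flow is a nonnegative function on finite paths with $P(o)=1$ and $P(\pi)=\sum_jP(\pi j)$. The flow concentrated on $\omega$ is $\delta_\omega$.

The Chooser \emph{plays the flow} $P$ by drawing his path from $P$ and ignoring the Guesser. To say how the Guesser plays a flow $Q$, suppose that the path so far is $\pi$, ending at a non-terminal node $i$, and put $b_j=Q(j|\pi)$. If $n_i=1$ she wagers everything. If $n_i\ge2$ she uses the rule for fans from \cite[Section 2]{P}: for some $\beta\in[0,1]$ she wagers $w=1-n_i\beta b_{\min}$ and guesses $j$ with probability $q_j=(b_j-\beta b_{\min})/w$, using fresh randomness. (If $w=0$ the guess is irrelevant.) Then $1-w+n_iwq_j=n_ib_j$. So in all cases, given the past, the wager, and a move to $j$,
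\begin{equation}\label{e:fan}
\text{her fortune is multiplied on average by } Q(j|\pi)/m_{ij}.
\end{equation}
In particular she plays $\delta_\omega$ by staking everything on each successive node of $\omega$.

For any pair of strategies, put $\phi(\pi)=E\bigl[F_{|\pi|};\,X^{|\pi|}=\pi\bigr]$. By \eqref{e:fan}, if the Chooser plays $P$ and the Guesser plays $Q$, then $\phi=PQ/m$. The next lemma shows that neither player gains from any other kind of strategy.

\begin{lemma}[Reduction to flows]\label{l:flows}\leavevmode
\begin{enumerate}
\item[(a)] Every strategy of the Guesser has an \emph{associated flow} $Q$ such that $\phi\le PQ/m$ whenever the Chooser plays a flow $P$.
\item[(b)] Every strategy of the Chooser has an \emph{associated flow} $P$ such that $\phi=P\delta_\omega/m$ whenever the Guesser plays a flow $\delta_\omega$.
\item[(c)] If the Guesser plays a flow $Q$, then for every strategy of the Chooser there is a flow $P'$ with $\phi=P'Q/m$.
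\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix the Guesser's seed. Her wager $w$ and her guess are then functions of the path so far. At a non-terminal node $i$, let $b_j=(1-w)/n_i+w$ for the node she guesses, and $b_j=(1-w)/n_i$ for the other successors. At a terminal node let $b_i=1$. The $b_j$ sum to $1$, and a move to $j$ multiplies her fortune by at most $b_j/m_{ij}$. Products of these numbers along paths define a flow. Let $Q$ be its average over the seed. When the Chooser plays a flow, the path is independent of her seed, and the inequality follows.

(b) Let $P(\pi)$ be the probability that the Chooser traces $\pi$ when the Guesser stakes everything on the successive nodes of $\pi$. He does not see her current guess, so $\sum_jP(\pi j)=P(\pi)$. When she plays $\delta_\omega$, her fortune is $1/m(\omega^t)$ if $X^t=\omega^t$, and is zero otherwise.

(c) If $|\pi|=t$ and $\phi(\pi)>0$, set $P'(j|\pi)=E[F_t;\,X^{t+1}=\pi j]/\phi(\pi)$. This is a probability vector. If $\phi(\pi)=0$, take any probability vector on the successors. By \eqref{e:fan}, $\phi(\pi j)=\phi(\pi)P'(j|\pi)Q(j|\pi)/m_{ij}$, where $i$ is the last node of $\pi$. Induction on $t$ finishes the proof.
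\end{proof}

\section{The Game on the Path Tree}

In this section $\G$ may be infinite. Suppose that a weight $c(\pi)\ge0$ is given for each finite path, and that the payoff to the Guesser is
\begin{equation}\label{e:weighted}
E\Bigl[\,\sum_{t=0}^{T}c(X^t)F_t\Bigr]=\sum_{|\pi|\le T}c(\pi)\phi(\pi).
\end{equation}
This includes the games on fans and trees in \cite{P}. It also includes games that are stopped at an independent random time which the players do not know in advance.

The finite paths form a tree. Place a resistor $c(\pi)/m(\pi)$ on the edge entering $\pi$, with an extra edge entering the root. By the series and parallel laws, the resistance from the start of this extra edge to level $T$ is $R_T(o)$, where $R_T(\pi)=c(\pi)$ for $|\pi|=T$ and
\begin{equation}\label{e:res}
R_T(\pi)=c(\pi)+\Bigl(\sum_{j:\,i\to j}\frac{m_{ij}}{R_T(\pi j)}\Bigr)^{-1}
\end{equation}
for shorter paths $\pi$ ending at $i$. Let $P_T$ be a flow with $P_T(j|\pi)$ proportional to $m_{ij}/R_T(\pi j)$ for $|\pi|<T$. If some $R_T(\pi j)$ vanishes, the last term of \eqref{e:res} is read as $0$, and $P_T(\cdot|\pi)$ is concentrated on such a $j$.

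\begin{theorem}[Optimal play on the path tree]\label{t:tree}
For finite $T$, the game with payoff \eqref{e:weighted} has value $R_T(o)$, and playing $P_T$ is optimal for both players. For $T=\infty$ the value is $\lim_TR_T(o)\in[0,\infty]$, and the Chooser has an optimal strategy.
\end{theorem}

\begin{proof}
Put $U(\pi)=P_T(\pi)R_T(\pi)/m(\pi)$. For $|\pi|<T$ and every successor $j$, the definitions give
\[
U(\pi j)=\frac{P_T(\pi)}{m(\pi)}\bigl(R_T(\pi)-c(\pi)\bigr)=U(\pi)-\frac{c(\pi)P_T(\pi)}{m(\pi)}.
\]
Hence
\begin{equation}\label{e:equal}
\sum_{t=0}^T\frac{c(\omega^t)P_T(\omega^t)}{m(\omega^t)}=R_T(o)\qquad\text{for every }\omega.
\end{equation}
Integrate this identity against the flows supplied by Lemma \ref{l:flows}(a) and (c). It follows that the payoff is at most $R_T(o)$ if the Chooser plays $P_T$, and exactly $R_T(o)$ if the Guesser does.

The payoff is nondecreasing in $T$, so $R_T(o)$ increases to a limit $R$. In the infinite game the Guesser secures $R_T(o)$ by playing $P_T$. By a diagonal argument, a subsequence of the $P_T$ converges on all finite paths to a flow $P$. By \eqref{e:equal}, every partial sum of $\sum_tc(\omega^t)P(\omega^t)/m(\omega^t)$ is at most $R$. So the Chooser holds the payoff to $R$ by playing $P$.
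\end{proof}

\section{The Game on Finite Graphs}

From now on $\G$ is finite. It contains a cycle, possibly a terminal loop, so the spectral radius $r$ of $M$ is positive. Put
\[
A=(a_{ij})=M/r,\qquad a(\pi)=r^{-|\pi|}m(\pi),\qquad D_t=r^tF_t,\qquad D^P_t(\omega)=\frac{P(\omega^t)}{a(\omega^t)}.
\]
We call $a(\pi)$ the \emph{weight} of $\pi$, and $D_t$ the \emph{discounted fortune}. Lemma \ref{l:flows} will be used in two ways.
\begin{enumerate}
\item[(R1)] If the Guesser plays a flow $P$, then $E[D_t]$ is an average of $D_t^P(\omega)$ over $\omega$, with respect to a measure that does not depend on $t$. If the Chooser plays $P$, then $E[D_t]$ is at most such an average. So to prove a guarantee for $P$, it suffices to prove it along every path.
\item[(R2)] Let a strategy have associated flow $P$, and let $\omega$ be any path. If the strategy is the Chooser's, the reply $\delta_\omega$ gives $E[D_t]=D^P_t(\omega)$ for all $t$. If it is the Guesser's, the reply $\delta_\omega$ gives $E[D_t]\le D_t^P(\omega)$ for all $t$.
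\end{enumerate}

A \emph{class} is a strongly connected component $C$ of $\G$. Let $A_C$ be the corresponding diagonal block of $A$, and $\rho_C\le1$ its spectral radius. The class is \emph{basic} if $\rho_C=1$. In that case Perron--Frobenius theory \cite{Minc} shows that $1$ is a simple eigenvalue of $A_C$, with positive right and left eigenvectors $x$ and $y$. We scale them so that $y\tp x=1$. The transition probabilities $a_{ij}x_j/x_i$ define an irreducible Markov chain on $C$ with invariant distribution $\mu_i=x_iy_i$. We call it the \emph{Perron chain} of $C$. It is a weighted form of Parry's chain \cite{Parry}, and it describes the Chooser's limiting strategy in \cite[Section 5]{P}.

The \emph{height} $h_i$ of a node is the largest number of basic classes met by a path starting at $i$. Put $h=h_o\ge1$. An \emph{exit} is an edge from a basic class to a node outside that class, and $d$ is the largest number of exits on a path. We need two lemmas about paths.

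\begin{lemma}[A profitable path]\label{l:path}
Let $P$ be a flow with $P(\pi)>0$. Then there are an infinite path $\omega$ extending $\pi$, a class $C$ in which $\omega$ eventually stays, and $\delta>0$, such that $D_t^P(\omega)\ge\delta\rho_C^{-t}$ for all $t$.
\end{lemma}

\begin{proof}
A path can change class only a bounded number of times. So $\pi$ has an extension $\pi'$ of positive flow, ending in some class $C$, such that no extension of $\pi'$ of positive flow leaves $C$. Then $C$ contains a cycle, so $\rho_C>0$ and $A_Cf=\rho_Cf$ for some $f>0$. Let $\pi''$ be an extension of $\pi'$ of positive flow, ending at $i$. Both $P(j|\pi'')$ and $a_{ij}f_j/(\rho_Cf_i)$ are probability vectors on the successors of $i$ in $C$. Hence for some such $j$ the first is at least the second. Continue $\pi'$ by always choosing such a $j$, and multiply the inequalities.
\end{proof}

\begin{lemma}[Counting paths]\label{l:count}
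Mark $l\ge1$ visits of a finite path $\pi$, lying in $l$ different basic classes. Form new paths by inserting a closed path, possibly of length zero, at each marked visit. For some $\delta>0$ and all large $t$, the new paths of length at most $t$ have total weight at least $\delta t^l$.
\end{lemma}

\begin{proof}
A closed path stays in one class, so different insertions give different paths. If $i$ lies in a basic class, the closed paths of length $s$ at $i$ have total weight $(A^s)_{ii}$. This is the $s$-step return probability of the Perron chain, so $\sum_{s\le n}(A^s)_{ii}\sim\mu_in$. Now allow each insertion any length up to $(t-|\pi|)/l$.
\end{proof}

We can now determine, up to constant factors, what each player can achieve at all times with a single strategy. A flow is \emph{positional} if its transition probabilities depend only on the current node.

\begin{theorem}[Growth of the fortune]\label{t:growth}
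Let $\G$ be a finite graph.
\begin{enumerate}
\item[(a)] There are a constant $K$ and a positional flow with which the Chooser ensures $E[F_t]\le Kr^{-t}$ for all $t$. Against any strategy of the Chooser, the Guesser has a reply with $\inf_tr^tE[F_t]>0$.
\item[(b)] Let $g$ be a positive nonincreasing sequence. The Guesser has a strategy ensuring $E[F_t]\ge\delta g(t)r^{-t}$ for some $\delta>0$, all $t$, and all strategies of the Chooser, if and only if
\begin{equation}\label{e:test}
d=0\qquad\text{or}\qquad\sum_{t\ge1}t^{d-1}g(t)<\infty.
\end{equation}
When $d=0$ a positional flow suffices.
\end{enumerate}
In particular, the game with payoff $\liminf_tE[F_t]^{1/t}$, or $\limsup_tE[F_t]^{1/t}$, has value $1/r$, and both players have optimal strategies in it.
\end{theorem}

\begin{proof}
(a) There is a nonzero $f\ge0$ with $Af=f$. Since every node is reachable from $o$, we have $f_o>0$. The flow $P$ with transition probabilities $a_{ij}f_j/f_i$ never visits a zero of $f$, and $D_t^P(\omega)=f_{\omega_t}/f_o$ is bounded. Now use (R1). The second statement follows from (R2) and Lemma \ref{l:path}.

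(b) Assume \eqref{e:test}. Write $A=B+N$, where $N$ contains the entries on exits and $B$ the others. There is a vector $f>0$ with $Bf\le f$. Indeed, take $f$ to be the right Perron vector on each basic class. On the set $W$ of remaining nodes the block $A_{WW}$ has spectral radius less than $1$, so we can take
\[
f_W=(I-A_{WW})^{-1}(\one+A_{WW^c}f_{W^c}).
\]
It follows that the powers of $B$ are bounded. No row of $B$ vanishes, so $q_{ij}=B_{ij}f_j/(Bf)_i$ is a stochastic matrix, and $q_{ij}\ge B_{ij}f_j/f_i$. From any starting node, this chain therefore follows a given path without exits with probability at least $\delta_0$ times its weight, where $\delta_0=\min f/\max f$.

Let $\mathcal S$ consist of the path of length zero and all paths whose last edge is an exit. Its members of length $t\ge1$ have total weight
\[
\sum_{l=1}^d\ \sum_{s_1+\dots+s_l=t-l}\bigl(B^{s_1}N\cdots B^{s_l}N\one\bigr)_o .
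\]
This is zero if $d=0$, and $O(t^{d-1})$ otherwise. Hence $S=\sum_{\pi\in\mathcal S}a(\pi)g(|\pi|)$ is finite. Let $Q$ be the flow that selects $\pi\in\mathcal S$ with probability $a(\pi)g(|\pi|)/S$, follows it, and then continues according to $q$. Any $\omega^t$ is a member of $\mathcal S$ followed by a path without exits. Since $g$ is nonincreasing, $D_t^Q(\omega)\ge\delta_0g(t)/S$, and (R1) applies. If $d=0$, then $Q$ is positional.

Conversely, let $d\ge1$, and suppose a strategy has the stated property. By (R2), its associated flow satisfies $Q(\pi)\ge\delta g(|\pi|)a(\pi)$ for all $\pi$. Let $b_t$ be the total weight of the paths of length $t$ whose last edge is their $d$th exit. No such path properly extends another, whatever their lengths, so their flows sum to at most $1$, as in Kraft's inequality. Thus $\sum_tb_tg(t)\le1/\delta$. Apply Lemma \ref{l:count} to one such path, marking the tails of its exits. This gives $\delta_1>0$ for which the partial sums of $b_t-\delta_1t^{d-1}$ are bounded below. As $g$ is positive and nonincreasing, summation by parts shows that the partial sums of $(b_t-\delta_1t^{d-1})g(t)$ are also bounded below. Therefore $\sum t^{d-1}g(t)<\infty$.

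For the last assertion take $g(t)=(t+1)^{-d-1}$.
\end{proof}

\section{The Discounted Game}

Theorem \ref{t:growth} ignores constant factors. To find the amount that the Guesser can actually win, we use the average discounted fortune
\[
\gamma_T=\frac1T\sum_{t=0}^{T-1}E[D_t].
\]
If $E[D_t]$ converges, then $\gamma_T$ has the same limit. Theorem \ref{t:novalue} below explains why we take an average rather than an upper limit.

Suppose first that $T$ is fixed and known. Let $\psi(s)=s/(1+s)$, and define vectors indexed by the nodes by
\begin{equation}\label{e:z}
z(1)=\one,\qquad z(T+1)=\psi\bigl(Az(T)\bigr).
\end{equation}
With $c(\pi)=r^{|\pi|}$, the solution of \eqref{e:res} is $R_{T-1}(\pi)=r^{|\pi|}/z_i(T-|\pi|)$, where $i$ is the last node of $\pi$. So we need the behavior of $z(T)$ for large $T$.

The answer involves a vector $u$, which we define one class at a time, treating a class after all the other classes reachable from it. Put $u_i=0$ if $h_i=0$. Let $C$ be a class of height $l\ge1$. Let $l'=l-1$ if $C$ is basic and $l'=l$ otherwise, and put
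\[
b_i=\sum_{j\notin C,\ h_j=l'}a_{ij}u_j\qquad(i\in C).
\]
If $C$ is basic, with Perron vectors $x$ and $y$, also put $\sigma=\sum_{i\in C}y_ix_i^2$. The restriction of $u$ to $C$ is
\begin{equation}\label{e:u}
u_C=\begin{cases}
(I-A_C)^{-1}b&\text{if $C$ is not basic},\\
x/\sigma&\text{if $C$ is basic and } l=1,\\
(y\tp b/\sigma)^{1/2}\,x&\text{if $C$ is basic and } l\ge2.
\end{cases}
\end{equation}
In the first and third cases some edge leads from $C$ to an outside node of height $l'$, so $b\ne0$ by induction. Hence $u_i>0$ whenever $h_i\ge1$. We write
\[
\kappa=1/u_o.
\]

Equation \eqref{e:z} also gives the survival probabilities of a multitype branching process with offspring generating functions $1/(1+\sum_ja_{ij}(1-s_j))$. Estimates of the following kind are known in that setting \cite{Ogura,FN}. We give a direct proof, which identifies the constants and allows periodic classes.

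\begin{lemma}[Limiting values]\label{l:z}
If $h_i=0$, then $z_i(T)$ decays exponentially. If $h_i\ge1$, then $z_i(T)\sim u_iT^{-\alpha}$, where $\alpha=2^{1-h_i}$.
\end{lemma}

\begin{proof}
The map $z\mapsto\psi(Az)$ preserves order on nonnegative vectors, and $z(2)\le z(1)$. So $z(T)$ decreases to a fixed point $z$. If $z\ne0$, then $Az\ge(1+\delta)z$ for some $\delta>0$, because $\psi(s)<s$ for $s>0$. This is impossible, as $A$ has spectral radius $1$. Thus $z(T)\downarrow0$.

No edge leaves the set of nodes of height zero, and on this set $A$ has spectral radius less than $1$. Since $\psi(s)\le s$, the first claim follows. For the second we use induction over the classes, in the order used to define $u$. For a class $C$ of height $l\ge1$, with $\alpha=2^{1-l}$, write
\[
z_C(T+1)=\psi\bigl(A_Cz_C(T)+\eta(T)\bigr),\qquad\eta_i(T)=\sum_{j\notin C}a_{ij}z_j(T).
\]
The vector $\eta(T)$ is nonincreasing in $T$.

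Suppose $C$ is not basic. Then $\eta(T)=T^{-\alpha}(b+o(1))$, and the powers of $A_C$ decay exponentially. From $\psi(s)\le s$ we get $z_C(T)=O(T^{-\alpha})$. From $\psi(s)=s+O(s^2)$ we then get
\[
z_C(T+1)=A_Cz_C(T)+T^{-\alpha}(b+o(1)).
\]
Iterating gives $T^\alpha z_C(T)\to\sum_{s\ge0}A_C^sb=u_C$.

Suppose $C$ is basic. Then $\eta(T)=T^{-2\alpha}(b+o(1))$, with $b=0$ if $l=1$. Write $u_C=\theta_0x$. Fix $\theta>0$ and put $\chi=y\tp b-\sigma\theta^2$. The range of $I-A_C$ is the orthogonal complement of $y$, so there is a vector $\xi$ with
\[
(I-A_C)\xi=b-\theta^2x^2-\chi x.
\]
Let $\zeta(T)=\theta T^{-\alpha}x+T^{-2\alpha}\xi$, which is positive for large $T$. Since $\psi(s)=s-s^2+O(s^3)$,
\[
\psi\bigl(A_C\zeta(T)+\eta(T)\bigr)=\zeta(T)+T^{-2\alpha}\bigl(\chi x+o(1)\bigr).
\]
On the other hand, $\zeta(T+1)-\zeta(T)$ equals $T^{-2\alpha}(-\theta x+o(1))$ if $l=1$, and is $o(T^{-2\alpha})$ if $l\ge2$. Hence
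\[
T^{2\alpha}\Bigl(\zeta(T+1)-\psi\bigl(A_C\zeta(T)+\eta(T)\bigr)\Bigr)\longrightarrow
\begin{cases}(\sigma\theta^2-\theta)\,x&\text{if } l=1,\\(\sigma\theta^2-y\tp b)\,x&\text{if } l\ge2.\end{cases}
\]
In both cases every entry of the limit has the sign of $\theta-\theta_0$.

If $\theta>\theta_0$, choose $T_0$ so that $\zeta(T)>0$ and $\zeta(T+1)\ge\psi(A_C\zeta(T)+\eta(T))$ for $T\ge T_0$. Choose $n\ge0$ with $z_C(T_0+n)\le\zeta(T_0)$. Since $\eta(T+n)\le\eta(T)$, induction gives $z_C(T+n)\le\zeta(T)$ for all $T\ge T_0$.

If $\theta<\theta_0$, choose $n$ so that $0<\zeta(T)\le\one$ and $\zeta(T+1)\le\psi(A_C\zeta(T)+\eta(T))$ for $T>n$. Then $z_C(1)\ge\zeta(1+n)$, and induction gives $z_C(T)\ge\zeta(T+n)$ for all $T\ge1$. Letting $\theta$ tend to $\theta_0$ from each side shows that $T^\alpha z_C(T)\to\theta_0x$.
\end{proof}

Combining the lemma with Theorem \ref{t:tree} gives the solution for a known duration.

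\begin{theorem}[Optimal play for a known duration]\label{t:asym}
Let $\G$ be a finite graph. The game with payoff $\gamma_T$ has value $V_T=1/(Tz_o(T))$. It is optimal for both players to play a flow which at each time $t\le T-2$ moves from $i$ to $j$ with probability proportional to $a_{ij}z_j(T-t-1)$. As $T\to\infty$,
\[
V_T\sim\kappa\,T^{2^{1-h}-1}.
\]
\end{theorem}

We turn to the infinite-duration game. A strategy of the Chooser \emph{guarantees} $\gamma$ if $\limsup_T\sup\gamma_T\le\gamma$, where the supremum is over the Guesser's strategies. A strategy of the Guesser guarantees $\gamma$ if $\liminf_T\inf\gamma_T\ge\gamma$, where the infimum is over the Chooser's strategies. A number $V$ is the \emph{uniform value} if, for every $\eps>0$, he can guarantee $V+\eps$ and she can guarantee $V-\eps$. It is then also the value for each of the payoffs $\liminf\gamma_T$ and $\limsup\gamma_T$. A strategy is \emph{optimal} if it guarantees $V$.

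Suppose that $h=1$. Then \eqref{e:u} shows that
\begin{equation}\label{e:norm}
Au=u,\qquad\sum_{i\in C}\mu_iu_i=1\quad\text{for every basic class }C.
\end{equation}
The \emph{limiting flow} $P^*$ is the flow with transition probabilities $p^*_{ij}=a_{ij}u_j/u_i$. We write $E^*$ for expectation under $P^*$. For every path, including those that reach height zero,
\begin{equation}\label{e:star}
D_t^{P^*}(\omega)=\kappa\,u_{\omega_t}.
\end{equation}
Under $P^*$ the path stays among the nodes of height one. From each of these it can reach a basic class, and once in a basic class it follows the Perron chain forever. So the ergodic theorem and \eqref{e:norm} give
\begin{equation}\label{e:erg}
\frac1T\sum_{t<T}u_{\omega_t}\longrightarrow1\qquad P^*\text{-almost surely}.
\end{equation}

On the graphs of \cite{P}, playing $P^*$ means using the limiting strategies. This is clear for strongly connected aperiodic graphs, where $u$ is the Perron vector. There $\kappa$ is the limit of $E[D_t]$ when both players use $P^*$, as computed in \cite[Theorem 7]{P}. On a terminating graph, one in which every node leads to a terminal node, \cite[Lemma 1]{P} shows that $r=1$ and that the basic classes are the terminal nodes. There $\kappa$ is the limiting value of $o$. In both cases $u>0$, so by \eqref{e:star} the limiting strategies guarantee $\kappa$ to within a constant factor. To remove this factor the players must also provide for the paths on which \eqref{e:erg} fails.

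\begin{theorem}[The uniform value]\label{t:uniform}
On every finite graph the discounted game has a uniform value. It equals $\kappa$ if $h=1$, and $0$ if $h\ge2$.
\end{theorem}

\begin{proof}
Let $h=1$ and $0<\eps<1$. We begin with the Chooser. By \eqref{e:erg} there is $T_0$ such that the event
\[
H=\Bigl\{\omega:\ \sum_{t<T}u_{\omega_t}\le(1+\eps)T\text{ for all }T\ge T_0\Bigr\}
\]
has $P^*(H)\ge1/(1+\eps)$. He plays the conditional measure $P=P^*(\cdot\,|H)$, which is at most $(1+\eps)P^*$. Given any $\omega$ and $T\ge T_0$, let $s$ be the last time before $T$ with $P(\omega^s)>0$. Some $\omega'\in H$ agrees with $\omega$ up to time $s$. By \eqref{e:star},
\[
\sum_{t<T}D^P_t(\omega)\le(1+\eps)\kappa\sum_{t\le s}u_{\omega'_t}\le(1+\eps)^2\kappa T.
\]
By (R1) he guarantees $(1+\eps)^2\kappa$.

The Guesser will reserve a fraction $\eps$ of her money as insurance against paths on which $u$ has a low average. We construct this insurance by the exponential tilting used in Chernoff bounds. Let $A(\theta)$ have entries $e^{\theta(1-\eps-u_i)}a_{ij}$. On a basic class $C$, the Perron root of its diagonal block is $1$ at $\theta=0$. This root is simple, and by \eqref{e:norm} its derivative there is
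\[
\sum_{i,j\in C}y_i(1-\eps-u_i)a_{ij}x_j=\sum_{i\in C}\mu_i(1-\eps-u_i)=-\eps.
\]
The other diagonal blocks have spectral radius less than $1$ near $\theta=0$. So we may fix $\theta>0$ for which $A(\theta)$ has spectral radius less than $1$. Then $f=(I-A(\theta))^{-1}\one$ is positive and $A(\theta)f\le f$. Let $Q'$ be the positional flow with transition probabilities
\[
\frac{a_{ij}f_j}{(Af)_i}\ \ge\ e^{\theta(1-\eps-u_i)}\,\frac{a_{ij}f_j}{f_i}.
\]
For a path $\omega$ put $L_t=\sum_{s<t}(1-\eps-u_{\omega_s})$. Multiplying along $\omega$ gives $D_t^{Q'}(\omega)\ge\delta e^{\theta L_t}$, where $\delta=\min f/\max f$. The Guesser plays $Q=(1-\eps)P^*+\eps Q'$. Keeping only the last term contributed by $Q'$, and using $L_{T-1}\ge L_T-1$, we get
\[
\sum_{t<T}D_t^Q(\omega)\ \ge\ (1-\eps)^2\kappa T+\Bigl(\eps\delta e^{\theta(L_T-1)}-(1-\eps)\kappa L_T\Bigr).
\]
The bracket is bounded below as a function of the real number $L_T$. By (R1) she guarantees $(1-\eps)^2\kappa$.

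Now let $h\ge2$. Any strategy of the Guesser guarantees $0$. Let $S_n$ be the total weight of the paths of length $n$ that end in a basic class. By Lemma \ref{l:count} with $l=2$, the sums $\sum_{n\le t}S_n$ grow at least quadratically, so $S_n$ is unbounded. Let the Chooser select such a path $\pi$ of length $n$ with probability $a(\pi)/S_n$, and then follow the Perron chain of the class in which it ends. This flow satisfies $D_t^P(\omega)\le K/S_n$ for all $\omega$ and all $t\ge n$, where $K$ is the largest ratio $x_j/x_i$ within a basic class. So he can guarantee any positive number.
\end{proof}

When can $\eps$ be taken to be zero, and how much memory do the players need? To answer these questions we compare an arbitrary flow with $P^*$.

\begin{lemma}[Comparison with the limiting flow]\label{l:Z}
Let $h=1$, let $P$ be a flow, and put $Z_t(\omega)=P(\omega^t)/P^*(\omega^t)$. Then $P^*$-almost surely $Z_t$ has a finite limit $Z$, and $T^{-1}\sum_{t<T}D_t^P\to\kappa Z$. Moreover $E^*[Z]\le1$. If $E^*[Z]<1$, then $D_t^P(\omega)\to\infty$ for some $\omega$. If $Z=1$ almost surely, then $P=P^*$.
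\end{lemma}

\begin{proof}
We use the martingale form of the Lebesgue decomposition (see \cite[Section 4.3]{Durrett}). It says that $Z_t$ converges $P^*$-almost surely to the density $Z$ of the absolutely continuous part of $P$, and that $Z_t\to\infty$ almost everywhere for the singular part. Here a positive number divided by zero is read as $\infty$. On paths that stay at height one we have $D_t^P(\omega)=\kappa Z_t(\omega)u_{\omega_t}$. Together with \eqref{e:erg}, this gives every assertion except the one about $E^*[Z]<1$.

In that case the singular part is nonzero. So there is a path with $P(\omega^t)>0$ for all $t$ and $Z_t(\omega)\to\infty$. If it stays at height one, then $D_t^P(\omega)\to\infty$. Otherwise apply Lemma \ref{l:path} to an initial segment ending at height zero. The class that the lemma produces has $\rho_C<1$.
\end{proof}

Say that a strategy has \emph{finite memory} if it uses fresh randomness at each step, and the law of its action depends only on the current node, the state of a deterministic finite automaton that reads the nodes visited, and (for the Chooser) the current wager. By the proof of Lemma \ref{l:flows}, the transition probabilities of its associated flow then depend only on the node and the state.

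The \emph{mean} of a simple cycle is the average of $u$ over its nodes. Let $\nu_-$ and $\nu_+$ be the least and greatest means of simple cycles, terminal loops included.

\begin{theorem}[Optimal play for infinite duration]\label{t:opt}
Let $\G$ be a finite graph.
\begin{enumerate}
\item[(a)] If $h\ge2$, every strategy of the Guesser is optimal, and no strategy of the Chooser is.
\item[(b)] If $h=1$, then $\nu_-\le1\le\nu_+$. The best guarantee provided by $P^*$ is $\kappa\nu_+$ for the Chooser and $\kappa\nu_-$ for the Guesser. The Chooser has an optimal strategy if and only if $\nu_+=1$, and the Guesser has one if and only if $\nu_-=1$.
\item[(c)] If $\G$ is strongly connected, then either $\nu_-=\nu_+=1$ or $\nu_-<1<\nu_+$. Moreover, neither player has a finite-memory strategy with a better guarantee than that of $P^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorems \ref{t:growth}(a) and \ref{t:uniform}.

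(b) The edges of a finite path can be partitioned into simple cycles and a remainder of bounded size. Hence, uniformly in $\omega$,
\[
\nu_-T-O(1)\le\sum_{t<T}u_{\omega_t}\le\nu_+T+O(1).
\]
Each bound is attained, up to $O(1)$, by a path that goes to an extreme cycle and repeats it forever. With \eqref{e:star}, this identifies the best guarantees of $P^*$. Theorem \ref{t:uniform} then gives $\nu_-\le1\le\nu_+$, and $P^*$ is optimal for the relevant player in each case of equality.

Suppose the Chooser has an optimal strategy, and apply Lemma \ref{l:Z} to its associated flow $P$. By (R2), the averages of $D_t^P(\omega)$ have upper limit at most $\kappa$ for every $\omega$. Therefore $E^*[Z]=1$ and $Z\le1$ almost surely, so $P=P^*$. Taking $\omega$ to repeat a cycle of mean $\nu_+$ now gives $\nu_+\le1$.

Suppose the Guesser has an optimal strategy. By (R2), its associated flow has $Z\ge1$ almost surely. Since $E^*[Z]\le1$, this flow is again $P^*$. Repeating a cycle of mean $\nu_-$ gives $\nu_-\ge1$.

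(c) The numbers $\mu_ip^*_{ij}$ form a circulation that is positive on every edge. Subtract a small multiple of each simple cycle, and decompose the remainder into simple cycles. This expresses $1=\sum_i\mu_iu_i$ as a convex combination of all the cycle means with positive coefficients, which proves the first claim.

Now take a finite-memory strategy, and apply Lemma \ref{l:Z} to its associated flow. If the strategy is the Chooser's, we may assume $E^*[Z]=1$, since otherwise it has no finite guarantee. Then $H=\{1\le Z<\infty\}$ has positive $P^*$-probability. If the strategy is the Guesser's, we may assume $Z>0$ almost surely, since otherwise it has no positive guarantee. Then $H=\{0<Z\le1\}$ has positive $P^*$-probability.

Under $P^*$, the node and the automaton state together form a finite Markov chain, and $Z_{t+1}$ is $Z_t$ times a factor that depends only on the transition of this chain. Almost surely the chain enters a closed class and makes every transition of that class infinitely often. Choose such a path $\omega\in H$ with $Z_t(\omega)\to Z(\omega)$. This limit is finite and positive, so the factor is $1$ on every transition of the closed class. Every edge of $\G$ has positive probability under $p^*$, so no continuation of a sufficiently long segment $\omega^s$ leaves that class. Thus $Z_t=Z(\omega)$ for all $t\ge s$ on every such continuation.

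Continue $\omega^s$ to an extreme cycle and repeat it forever. By (R2), a Chooser using the given strategy concedes $\kappa Z(\omega)\nu_+\ge\kappa\nu_+$, while a Guesser using it is held to $\kappa Z(\omega)\nu_-\le\kappa\nu_-$.
\end{proof}

The theorem applies to terminating graphs too, because the Chooser is not obliged to stop. Let $o$ have a loop and an edge to a terminal node of value $v>1$. Then $\kappa=v$, and the cycle means are $1/v$ and $1$. The Guesser can guarantee any amount below $v$. But if she uses her limiting strategy and the Chooser loops forever, then $E[F_t]=1$ for all $t$.

Finally we return to the choice of payoff. The proof of \cite[Theorem 5]{P} evaluates play by the upper limit of the expected fortune. Its discounted analogue does not in general lead to a game with a value.

\begin{theorem}[The game without averaging]\label{t:novalue}
Let $\G$ be finite, strongly connected and aperiodic. The game with payoff $\limsup_tE[D_t]$ has lower value $\kappa$ and upper value $\kappa\max_iu_i$. These differ whenever $\G$ has both a node of out-degree one and a node of larger out-degree.
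\end{theorem}

\begin{proof}
By \eqref{e:star}, the upper value is at most $\kappa\max u$. Given a strategy of the Chooser with associated flow $P$, Lemma \ref{l:Z} shows that either $D_t^P\to\infty$ on some path, or $P^*(Z\ge1)>0$. Almost every path visits every node infinitely often. So in both cases some path has $\limsup_tD_t^P(\omega)\ge\kappa\max u$, and (R2) gives the upper value.

The lower value is at least $\kappa$ by Theorem \ref{t:uniform}. Given a strategy of the Guesser, its associated flow has $P^*(Z\le1)>0$. So for each $\eps>0$ there is $n$ such that $H=\{Z_t\le1+\eps\text{ for all }t\ge n\}$ has positive probability. Let the Chooser play $P^*(\cdot\,|H)$. By Lemma \ref{l:flows}(a), for $t\ge n$,
\[
E[D_t]\le\kappa E^*[Z_tu_{\omega_t}\,|\,H]\le(1+\eps)\kappa\,E^*[u_{\omega_t}\,|\,H].
\]
The Perron chain is aperiodic, so $E^*[u_{\omega_t};H']\to P^*(H')$ for each event $H'$ depending on finitely many steps. By approximation this holds for every event, including $H$. Hence the lower value is $\kappa$.

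By \eqref{e:norm}, $\max u=1$ only if $u$ is constant, and this forces the row sums of $M$ to be equal. These sums are $1/2$ at nodes of out-degree one, and $1$ elsewhere.
\end{proof}

\section{The Lying Oracle Game}

In the Lying Oracle Game \cite{KO}, a Bettor wagers at even odds on whether each statement of an Oracle will be true. As observed in \cite{P}, this is the Path Guessing Game on a graph with out-degrees one and two, whose paths are the permitted patterns of truths and lies. The Oracle is the Chooser, and $M$ is half the adjacency matrix. If the Bettor plays a flow with $\beta=1$, her guesses are deterministic whenever her wager is positive. Her guarantees in this section therefore hold for her actual fortune, and not only for its expectation.

\begin{example}
Suppose that any $n$ consecutive statements may contain at most $k$ lies, where $1\le k<n$. A node records the last $n-1$ statements, and $o$ is the record with no lies. The graph is strongly connected and has a loop at $o$. By Theorem \ref{t:uniform} the uniform value is
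\[
\kappa=\frac1{x_o}\sum_iy_ix_i^2 .
\]
Every continuation permitted from some node is also permitted from $o$. Since $u$ is proportional to $\lim_tA^t\one$, it is largest at $o$. Both out-degrees occur, so $u$ is not constant, and $\nu_+=u_o>1$. By Theorem \ref{t:opt}, neither player has an optimal strategy, for any such $k$ and $n$. The Oracle can guarantee any amount above $\kappa<1$, but with finite memory he cannot do better than $\kappa\nu_+=1$. Against his limiting strategy, the Bettor obtains $E[D_t]=1$ for all $t$ by always staking everything on the truth.

For $k=1$ the eigenvectors are computed in \cite[Example 1]{P}. If $\lambda>1$ solves $\lambda^n=\lambda^{n-1}+1$, then $r=\lambda/2$ and
\[
x\propto(\lambda^{n-1},1,\lambda,\dots,\lambda^{n-2}),\qquad\mu\propto(\lambda^n,1,\dots,1).
\]
There are two simple cycles, of lengths $1$ and $n$. Using $\lambda-1=\lambda^{1-n}$, we find
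\[
\kappa\nu_-=\frac{\lambda^{n-1}}n,\qquad\kappa=\frac{2\lambda^{n-1}}{\lambda^{n-1}+n},\qquad\kappa\nu_+=1.
\]
For $n=2$ the value is $2/\sqrt5\approx0.894$, while the limiting strategies guarantee about $0.809$ for the Bettor and $1$ for the Oracle. In general $s=\lambda^{n-1}$ satisfies $\ln s=(n-1)\ln(1+1/s)$, so $s\sim n/\ln n$ and $\kappa\sim2/\ln n$. For large $n$, then, the Bettor's limiting strategy secures about half the value, and the Oracle's concedes about $\frac12\ln n$ times the value.
\hfill$\blacksquare$
\end{example}

\begin{example}
Suppose that the Oracle may lie at most $k\ge1$ times in the whole infinite game. The nodes $0,1,\dots,k$ record the number of lies remaining, and $o=k$. Each node has a loop, and there is an edge $i\to i-1$ for $i\ge1$. This graph is neither terminating nor strongly connected. Here $r=1/2$, every node is a basic class, $h=k+1$ and $d=k$. Formula \eqref{e:u} gives $u=\one$, so by Theorem \ref{t:asym} the game with payoff $\sum_{t<T}2^{-t}E[F_t]$ has value asymptotic to
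\[
T^{1/2^k}.
\]
If only the fortune at one known time $t$ counts, the value is $2^t/\sum_{j\le k}\binom tj$, which has order $2^t/t^k$ \cite{KO}. Theorem \ref{t:growth} gives the price of not knowing $t$. For every $\eps>0$, the Bettor has a single strategy whose fortune is at least a positive constant times
\[
\frac{2^t}{t^k(\ln t)^{1+\eps}}
\]
at all times $t\ge2$, however the Oracle plays. No strategy achieves this with $\eps=0$.
\hfill$\blacksquare$
\end{example}

\end{document}
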